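\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\nash}{\ensuremath{\mathsf{NASH}}\xspace}
\newcommand{\fut}{\ensuremath{\mathsf{FUT}}\xspace}
\newcommand{\map}{\ensuremath{\mathsf{MP}}\xspace}

\title{Efficiency, Monotonicity, and Approximate Fairness Are Incompatible for Symmetric and Decomposable\\ Budget Division Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rules that divide a budget among $m$ candidates according to the approval ballots of $n$ voters. Known rules achieve any two of Pareto efficiency, monotonicity, and a constant approximation to average fair share (AFS). We prove that no anonymous and neutral rule achieves all three if it is decomposable or independent of losers. For decomposable rules, efficiency and monotonicity force an approximation ratio of $\Omega(n^{1/3})$ to both AFS and the core. For rules that are independent of losers, they force a ratio of $\Omega(m)$, which is tight. We also determine how much can be gained by relaxing monotonicity. If new approvals may reduce a candidate's share by a factor of at most $1+\epsilon$, the best ratio of an anonymous, neutral, decomposable, and efficient rule is $\Theta(1+1/\epsilon)$.
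\end{abstract}

\textbf{JEL Classification code:} D7

\section{Introduction}

Consider a university that lets its students decide how a fund is split among student societies. Every student names the societies she likes, and her utility is the amount that these societies receive. The university has three concerns. No money should be wasted, so no other split should make some student better off and none worse off. A society that wins new supporters should not lose money because of it. Finally, students with a common interest should obtain a utility roughly proportional to their number. These requirements are known as \emph{efficiency}, \emph{monotonicity}, and \emph{fairness}. Can the university have all three?

This setting is approval-based budget division, which goes back to \citet{BMS05}. Its standard notions of group fairness are average fair share (AFS) and the core. The Nash product rule (\nash) satisfies both and is efficient \citep{ABM20}, but it is not monotonic \citep{BBPS21}. The fair utilitarian rule (\fut) is efficient and monotonic \citep{BMS02,BBPS21}, but \citet{ALLSV24} showed that it approximates AFS only within a factor of $\Theta(n)$, where $n$ is the number of voters. These authors advocate the maximum payment rule (\map), which is monotonic and approximates AFS within a factor of~$2$. However, \map is inefficient, and they ask whether similar spending dynamics can be both efficient and approximately fair.

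There were reasons to expect a positive answer. Monotonicity is much weaker than strategyproofness, which drives the classical impossibilities in this model. Moreover, \fut shows that efficiency and monotonicity are compatible with \emph{decomposability}, which lets every voter spend a $\frac1n$ share on candidates she approves.

\paragraph{Contributions}
We show that the three requirements cannot be combined, even if fairness is relaxed by a polynomial factor. Our lower bounds concern \emph{symmetric} (anonymous and neutral) rules, and each needs one further standard condition. None assumes population consistency or restricts how the rule is computed.

Our main result is that every symmetric, decomposable, efficient, and monotonic rule has an approximation ratio of at least $n^{1/3}/9$ to AFS and to the core (Theorem~\ref{thm:main}). Every process in which voters spend equal budgets on approved candidates is decomposable. Hence, the question of \citet{ALLSV24} has a negative answer for all such processes that are symmetric and retain the monotonicity of \map.

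Secondly, we replace decomposability by \emph{independence of losers}, which says that deleting an unfunded candidate does not change the outcome. Symmetry, efficiency, and monotonicity then force a ratio that is linear in the number of candidates $m$ (Theorem~\ref{thm:losers}). This is tight, since every decomposable rule is an $m$-approximation. In terms of $m$, \fut is therefore asymptotically the fairest rule in this class.

Thirdly, we allow additional approvals to reduce a share by a factor of at most $1+\epsilon$. For every $\epsilon>0$, we construct such a rule that is symmetric, decomposable, and efficient, and that approximates AFS and the core within a factor of $2+\frac1\epsilon$. No rule with these properties has a ratio below $\frac19(1+\frac1\epsilon)$ (Theorem~\ref{thm:approx}). Table~\ref{tab:overview} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
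\toprule
Class of symmetric rules & Lower bound & Upper bound\\
\midrule
Decomposable, efficient & $1$ & $1$ (\nash)\\
Decomposable, monotonic & $1$ & $2$ (symmetrized \map)\\
\midrule
Decomposable, efficient, monotonic & $\Omega(n^{1/3})$ & $n$ (\fut)\\
Independent of losers, efficient, monotonic & $\Omega(m)$ & $m$ (\fut)\\
Decomposable, efficient, $(1+\epsilon)$-monotonic & $\frac19(1+\frac1\epsilon)$ & $2+\frac1\epsilon$\\
\bottomrule
\end{tabular}
\caption{Bounds on the best approximation ratio to AFS. The first two rows follow from earlier work. The last three rows are the subject of this paper and also hold for the core.}
\label{tab:overview}
\end{table}

\paragraph{Related Work}
\citet{BMS05} and \citet{Dud15} proved that symmetric rules cannot be efficient, strategyproof, and fair, and \citet{BBPS21} removed the symmetry assumption. We take from the first two papers the idea of combining symmetry with efficiency to force a share of zero. Their theorems do not carry over to monotonicity, because \fut satisfies the fairness axioms they use.

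The closest work is that of \citet{ALLSV24}, who introduced approximate AFS in this model. Their lower bounds concern specific rules and the class of sequential payment rules. \citet{ALV26} showed that a manipulating voter can at most double her utility under \nash, and that this is optimal among efficient rules that are symmetric, independent of losers, and satisfy group fair share. Since group fair share is equivalent to decomposability \citep{BBG+22}, each of our impossibilities uses only a subset of their side conditions. Our Lemma~\ref{lem:nash} is a counterpart of their factor of $2$ for the shares of candidates. Independence of losers also appears in the characterization of \nash by \citet{GN14}. Lastly, our rule in Section~\ref{sec:approx} ranks candidates by their marginal contribution to welfare, a quantity familiar from VCG mechanisms and from the partial allocation mechanism of \citet{CGG13}.

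\section{Model and Axioms}

Let $N$ be a set of $n$ voters and $C$ a set of $m$ candidates, and write $[t]=\{1,\dots,t\}$. A \emph{profile} $\A$ lists a non-empty ballot $A_i\subseteq C$ for every voter $i$, and $N_x$ is the set of voters who approve $x$. For a vector $q\in\mathbb R_{\ge0}^C$, let $|q|=\sum_{x\in C}q(x)$ and $u_i(q)=\sum_{x\in A_i}q(x)$. We call $q$ a \emph{distribution} if $|q|=1$, and we say that $q$ \emph{funds} $x$ if $q(x)>0$. The distribution that only funds $x$ is $\chi_x$. A \emph{distribution rule} $f$ maps every profile, over any finite sets of voters and candidates, to a distribution $f(\A)$. The share of $x$ is written $f(\A,x)$.

\subsection{Efficiency and Monotonicity}

\begin{definition}[Efficiency]
A distribution $p$ is \emph{efficient} if no distribution $q$ satisfies $u_i(q)\ge u_i(p)$ for all voters, with a strict inequality for some voter. A rule is efficient if all its outcomes are.
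\end{definition}

We write $\A\preceq_x\A'$ if $\A'$ arises from $\A$ by adding $x$ to the ballots of a possibly empty set of voters.

\begin{definition}[Monotonicity]
For $\rho\ge1$, a rule $f$ is \emph{$\rho$-monotonic} if $f(\A,x)\le\rho\cdot f(\A',x)$ whenever $\A\preceq_x\A'$. It is \emph{monotonic} if it is $1$-monotonic.
\end{definition}

For $\rho=1$, this is equivalent to the usual definition, in which approvals are added one at a time.

\subsection{Fairness}

A non-empty group of voters is \emph{cohesive} if its members approve a common candidate. A rule satisfies one of the following conditions if all its outcomes do.

\begin{definition}[Decomposability]
A distribution $p$ is \emph{decomposable} if $p=\frac1n\sum_{i\in N}p^i$ for distributions $p^i$ that only fund candidates in $A_i$.
\end{definition}

\begin{definition}[$\alpha$-AFS and $\alpha$-core]
A distribution $p$ satisfies \emph{$\alpha$-AFS} if $\frac{\alpha}{|S|}\sum_{i\in S}u_i(p)\ge\frac{|S|}{n}$ for every cohesive group $S$. It satisfies \emph{$\alpha$-core} if there are no group $S$ and distribution $q$ with $\frac{|S|}{n}u_i(q)\ge\alpha\cdot u_i(p)$ for all $i\in S$, where one inequality is strict.
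\end{definition}

We use two known facts. Every distribution that maximizes the Nash welfare $\prod_{i\in N}u_i(p)$ satisfies $1$-AFS and $1$-core \citep{ABM20}. Every distribution that satisfies $\alpha$-core satisfies $2\alpha$-AFS \citep{ALLSV24}. The Nash-optimal distributions form a compact convex set, and we let \nash return the one with the smallest Euclidean norm.

\subsection{Symmetry and Independence of Losers}

A rule is \emph{symmetric} if it is anonymous and neutral, that is, if renaming the voters has no effect and renaming the candidates renames their shares accordingly. An \emph{automorphism} $g$ of a profile permutes the voters and the candidates so that $i$ approves $x$ if and only if $gi$ approves $gx$. A symmetric rule gives $x$ and $gx$ the same share.

\begin{definition}[Independence of losers]
A rule $f$ is \emph{independent of losers} if, whenever $f(\A,x)=0$ and no ballot equals $\{x\}$, deleting $x$ from the election leaves all other shares unchanged.
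\end{definition}

We close this section with two tools for showing that a candidate is not funded. Call $q\in\mathbb R_{\ge0}^C$ \emph{wasteful} if there is $q'\in\mathbb R_{\ge0}^C$ with $|q'|\le|q|$ and $u_i(q')\ge u_i(q)$ for all $i\in N$, where at least one of these $n+1$ inequalities is strict.

\begin{lemma}\label{lem:waste}
If $p$ is efficient and $q$ is wasteful, then some candidate is funded by $q$ but not by $p$.
\end{lemma}
\begin{proof}
Take $q'$ as above and add $|q|-|q'|$ to a candidate that some voter approves. Then $|q'|=|q|$, no voter prefers $q$, and some voter prefers $q'$. If $p$ funded every candidate that $q$ funds, then $p+\eta(q'-q)$ would be a distribution for small $\eta>0$, contradicting the efficiency of $p$.
\end{proof}

A \emph{party system} of a profile is a set $P\subseteq C$ such that the sets $N_y$ for $y\in P$ are non-empty and partition $N$. If $P=C$, we speak of a \emph{party-list profile}. The \emph{price} of a candidate $z$ with respect to $P$ is
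\[
\pi(z)=\sum_{y\in P}\frac{|N_z\cap N_y|}{|N_y|}.
\]
This is the budget that the parties need to give each set $N_y$ the average utility it obtains from $\chi_z$.

\begin{lemma}\label{lem:price}
Let $f$ be symmetric and efficient, and let $P$ be a party system of $\A$. Suppose that the sets $N_y$ for $y\in P$ are the voter orbits of a group $G$ of automorphisms of $\A$. Then $f(\A,z)=0$ for every candidate $z$ with $\pi(z)<1$.
\end{lemma}
\begin{proof}
Let $q=\frac1{|G|}\sum_{g\in G}\chi_{gz}$. For $i\in N_y$ and a uniformly random $g\in G$, the voter $g^{-1}i$ is uniform in $N_y$. Hence, $u_i(q)=|N_z\cap N_y|/|N_y|$. Assigning this amount to each $y\in P$ yields the same utilities with a budget of $\pi(z)<1$, so $q$ is wasteful. By Lemma~\ref{lem:waste}, some candidate $gz$ is not funded by $f(\A)$, and by symmetry neither is $z$.
\end{proof}

\section{Decomposable Rules}

We now prove our main result. It gives more than a violation of approximate AFS, since every member of the affected group has a low utility.

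\begin{theorem}\label{thm:main}
Let $f$ be a symmetric, decomposable, efficient, and monotonic distribution rule. For every $n\ge36$, there are a profile $\A$ with $n$ voters and a cohesive group $S$ such that
\[
u_i(f(\A))<\frac{9}{n^{1/3}}\cdot\frac{|S|}{n}\qquad\text{for all }i\in S.
\]
In particular, $f(\A)$ fails $\alpha$-AFS and $\alpha$-core for every $\alpha\le n^{1/3}/9$.
\end{theorem}

The profile has $k$ large parties and a smaller group $S$. Once all parties are funded, efficiency and symmetry exclude the candidates that are popular within $S$. Each remaining candidate reaches only an $O(1/k)$ fraction of $S$, so the group can only be treated fairly with money from the parties' voters. However, if any one party loses a few supporters, these voters become indistinguishable from the members of $S$, and the party receives the entire budget of its remaining supporters. By monotonicity, each party keeps this amount in the original profile, and too little is left for $S$.

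\begin{proof}
Let $k\ge1$ be the largest integer with $3k(k+2)(k+3)\le n$. Set $M=k+3$ and $s=3k+5$. Let $B$ be a set of \emph{blocks}, partitioned into a set $V$ of size $k$ and sets $Y_1,\dots,Y_k$ of size $s$. Thus, $|B|=3k(k+2)$. Each block $b$ consists of $M$ voters $(b,t)$ with $t\in\mathbb Z_M$, and we write $\beta=M/n$ for the budget of a block. A block approves a candidate if all its voters do.

A \emph{pattern} is a function $h\colon B\to\{1,2,3\}$ that takes the value $3$ on exactly $k$ blocks and the value $2$ on exactly four blocks. The profile $\A$ has the following candidates and no further approvals.
\begin{itemize}
\item For each $j\in[k]$, candidate $y_j$ is approved by the blocks in $Y_j$.
\item For each $J\subseteq B$ with $|J|=k+1$, candidate $x_J$ is approved by the blocks in $J$.
\item For each pattern $h$ and each $t\in\mathbb Z_M$, candidate $w_{h,t}$ is approved by the voters $(b,t+r)$ with $b\in B$ and $0\le r<h(b)$.
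\item If $n>M|B|$, then $n-M|B|$ additional voters approve a further candidate $z$.
\end{itemize}
Candidate $w_{h,t}$ has $h(b)$ supporters in block $b$. Conversely, for fixed $h$, every voter of block $b$ approves $h(b)$ of the $M$ candidates $w_{h,t}$.

The shift $(b,t)\mapsto(b,t+1)$ induces an automorphism of $\A$. Moreover, every permutation of $B$ permutes the candidates $x_J$ among themselves and the candidates $w_{h,t}$ among themselves. It thus induces an automorphism whenever it also permutes the supporter sets of $y_1,\dots,y_k$.

Let $p=f(\A)$, and let $S$ consist of the voters in the blocks of $V$. This group is cohesive, and $|S|/n=k\beta$.

\medskip\noindent
\textbf{Claim 1: $p(y_j)\ge(s-1)\beta$ for all $j\in[k]$.}

Fix $b\in Y_j$ and let $\A'$ be the profile in which the voters of block $b$ no longer approve $y_j$. Set $U=V\cup\{b\}$. The candidates $y_1,\dots,y_k$, $x_U$, and $z$ (if present) form a party system of $\A'$. Consider the group generated by the shift, the permutations of $B$ that preserve each party's set of blocks, and the permutations of the additional voters. It acts by automorphisms of $\A'$, and its voter orbits are the parties' supporter sets. So Lemma~\ref{lem:price} applies.

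We show that all other candidates have a price below $1$. For a block $c$, let $\lambda(c)$ be the reciprocal of the number of blocks that support the party of $c$. Then
\[
\lambda(c)=\frac1{k+1}\text{ for }c\in U,\qquad
\lambda(c)\le\frac1{3k+4}\text{ for }c\notin U,\qquad
\sum_{c\in B}\lambda(c)=k+1.
\]
A set $J\neq U$ of size $k+1$ contains at most $k$ blocks of $U$, so
\[
\pi(x_J)=\sum_{c\in J}\lambda(c)\le\frac{k}{k+1}+\frac1{3k+4}<1.
\]
For a pattern $h$, the values $h(c)-1$ sum to $2k+4$ over $B$ and to at most $2k+1$ over $U$. Therefore,
\[
M\cdot\pi(w_{h,t})=\sum_{c\in B}h(c)\lambda(c)
\le(k+1)+\frac{2k+1}{k+1}+\frac{3}{3k+4}
=M-\frac1{k+1}+\frac3{3k+4}<M.
\]

Hence, $f(\A')$ only funds parties. Every voter approves exactly one party, so decomposability gives each party the entire budget of its supporters. In particular, $f(\A',y_j)=(s-1)\beta$. The claim follows from monotonicity because $\A'\preceq_{y_j}\A$.

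\medskip\noindent
\textbf{Claim 2: $p(x_J)=0$ for all $J$.}

Let $G$ be the group of permutations of $B$ that preserve $V$ and permute the sets $Y_1,\dots,Y_k$. It acts by automorphisms of $\A$, and it is transitive on $V$ and on the $ks$ blocks of $B\setminus V$. The additional voters have utility $0$ for all vectors below, so we ignore them.

We start with the sets $J\supseteq V$. Let $\bar x$ be the uniform distribution over the candidates $x_{V\cup\{b\}}$ with $b\notin V$. By symmetry, these candidates all have the same share in $p$. Let $H$ be the set of patterns that take the value $3$ on $V$, and define
\[
q=3\bar x+\sum_{j\in[k]}\chi_{y_j}
\qquad\text{and}\qquad
q'=\frac1{|H|}\sum_{h\in H}\sum_{t\in\mathbb Z_M}\chi_{w_{h,t}}.
\]
Then $|q|=|q'|=k+3$. Voters in $S$ have utility $3$ for both vectors. Voters in the other blocks have utility $1+\frac3{ks}$ for $q$ and $1+\frac4{ks}$ for $q'$. So $q$ is wasteful. Since $p$ funds every $y_j$ by Claim~1, Lemma~\ref{lem:waste} shows that one of the candidates $x_{V\cup\{b\}}$, and thus each of them, is not funded.

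Now suppose that $|J\cap V|=k-d$ with $d\ge1$, and let $q=\frac1{|G|}\sum_{g\in G}\chi_{x_{gJ}}$. This distribution gives utility $1-\frac dk$ to the voters in $S$ and $\frac{d+1}{ks}$ to the voters in the other blocks. The vector
\[
q'=\Big(1-\frac dk\Big)\bar x+\frac{d+1}{ks}\sum_{j\in[k]}\chi_{y_j}
\]
gives every voter at least as much. Moreover, $|q'|=1-\frac dk+\frac{d+1}{s}<1$ because $s>2k$. So $q$ is wasteful, and Lemma~\ref{lem:waste} and symmetry give $p(x_J)=0$.

\medskip\noindent
\textbf{Claim 3: $u_i(p)\le\frac{6}{k+3}\cdot\frac{|S|}{n}$ for all $i\in S$.}

By Claim~2, the voters in $S$ only obtain utility from the candidates $w_{h,t}$. Each of these is approved by at most a $3/M$ fraction of $S$. The automorphisms of $\A$ act transitively on $S$, so all members of $S$ have the same utility. Finally, decomposability gives $z$ the budget of the additional voters, which leaves at most $|B|\beta$ for the other candidates. It follows for all $i\in S$ that
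\begin{equation}\label{eq:utility}
u_i(p)\le\frac3M\Big(|B|\beta-\sum_{j\in[k]}p(y_j)\Big).
\end{equation}
By Claim~1, the term in parentheses is at most $(k+ks)\beta-k(s-1)\beta=2k\beta$. This proves the claim.

\medskip
By the choice of $k$, we have $n<3(k+1)(k+3)(k+4)\le3(k+3)^3$. Hence, $\frac6{k+3}<9n^{-1/3}$, which gives the stated inequality and the violation of $\alpha$-AFS. The group $S$ also witnesses the violation of $\alpha$-core by deviating to a candidate that all its members approve.
\end{proof}

\begin{remark}\label{rem:independence}
Any two of efficiency, monotonicity, and a constant approximation to AFS are achieved by a rule that is symmetric, decomposable, and independent of losers. Without monotonicity we can take \nash, and without the fairness guarantee \fut. Without efficiency, we can average \map over all tie-breaking orders. This makes the rule neutral and preserves monotonicity, decomposability, independence of losers, and $2$-AFS.
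\end{remark}

\section{Rules That Are Independent of Losers}

The profile in Theorem~\ref{thm:main} has exponentially many candidates in $k$, and its analysis relies on decomposability. For rules that are independent of losers, we can drop decomposability and obtain a tight bound in the number of candidates.

\begin{theorem}\label{thm:losers}
The following statements hold for every $m$:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item Let $f$ be symmetric, independent of losers, efficient, and monotonic. If $f$ satisfies $\alpha$-AFS on all profiles with at most $m$ candidates, then $\alpha\ge\frac{m-14}{90}$. If it satisfies $\alpha$-core on these profiles, then $\alpha\ge\frac{m-14}{180}$.
\item Every decomposable rule satisfies $m$-AFS and $m$-core on all profiles with at most $m$ candidates.
\end{enumerate}
\end{theorem}

Since \fut is decomposable and has the four properties in (1) \citep{BBPS21,ALV26}, the best ratio in this class is $\Theta(m)$. For the proof, we first observe that independence of losers removes the need for automorphisms in Lemma~\ref{lem:price}.

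\begin{lemma}\label{lem:reduce}
Let $f$ be symmetric, efficient, and independent of losers. Let $P$ be a party system of $\A$ such that $\pi(z)<1$ for all $z\notin P$. Then $f(\A)$ gives the parties the same shares as in the party-list profile obtained by deleting all candidates outside of $P$.
\end{lemma}
\begin{proof}
Let $G$ be the group of voter permutations that preserve $N_y$ for every $y\in P$. For each $z\notin P$ and $g\in G$, introduce a candidate $z_g$ that is approved by $gN_z$, where $z_{\mathrm{id}}$ is $z$ itself. The group $G$ acts on the enlarged profile by automorphisms via $g'z_g=z_{g'g}$, and $\pi(z_g)=\pi(z)<1$. By Lemma~\ref{lem:price}, no $z_g$ is funded. Both $\A$ and the party-list profile arise from the enlarged profile by deleting such candidates one at a time, so all three profiles give the parties the same shares.
\end{proof}

Without decomposability, we do not know the outcome on any particular party-list profile. We therefore let the party sizes vary and use an averaging argument.

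\begin{proof}[Proof of Theorem~\ref{thm:losers}]
We start with (2). Let $p=\frac1n\sum_ip^i$ be decomposable, let $S$ be any non-empty group, and set $c_x=\sum_{i\in S}p^i(x)$. Then $|S\cap N_x|\ge c_x$, $p(x)\ge c_x/n$, and $\sum_xc_x=|S|$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in S}u_i(p)=\sum_{x\in C}|S\cap N_x|\cdot p(x)\ge\frac1n\sum_{x\in C}c_x^2\ge\frac{|S|^2}{nm}.
\]
This is $m$-AFS. It also gives $m$-core, because no distribution yields a utility above $1$.

For (1), it suffices to consider $\alpha$-AFS, since $\alpha$-core implies $2\alpha$-AFS. We may assume that $m\ge15$. Set $\ell=\lfloor m/5\rfloor$ and $k=2\ell-1$. A \emph{block} now consists of $\ell(2\ell+1)$ voters, arranged in $\ell$ rows and $2\ell+1$ columns. Let $e_j$ be the $j$-th unit vector in $\mathbb Z^k$, and define for $d\ge0$
\[
\Lambda_d=\Big\{s\in\mathbb Z^k\colon s_j\ge2\ell+2\text{ for all }j\text{ and }\sum_{j\in[k]}s_j=k(3\ell+2)+d\Big\}.
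\]
We have $|\Lambda_d|=\binom{k\ell+d+k-1}{k-1}$, and hence
\begin{equation}\label{eq:count}
\frac{|\Lambda_1|}{|\Lambda_0|}=\frac{k\ell+k}{k\ell+1}\le1+\frac1\ell
\qquad\text{and}\qquad
\frac{|\Lambda_\ell|}{|\Lambda_0|}=\prod_{i=1}^{k-1}\Big(1+\frac{\ell}{k\ell+i}\Big)\le\Big(1+\frac1k\Big)^{k}<3.
\end{equation}

For each $s\in\Lambda_1$, we define a profile $\A^s$. Its blocks are partitioned into a set $V$ of size $\ell-1$ and sets $Y_1,\dots,Y_k$ with $|Y_j|=s_j$, so there are $6\ell^2+2\ell-2$ blocks. The candidates are as follows.
\begin{itemize}
\item For each $j\in[k]$, candidate $y_j$ is approved by the blocks in $Y_j$.
\item For each block $b\notin V$, candidate $x_b$ is approved by the blocks in $V\cup\{b\}$.
\item For each $r\in[\ell]$ and $c\in\{2r-1,2r,2\ell+1\}$, candidate $w_{r,c}$ is approved by row $r$ of every block in $V$ and by column $c$ of every other block.
\end{itemize}

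For a vector $t$ of $k$ positive integers, let $\mathcal L(t)$ be the party-list profile in which each $y_j$ has $t_j$ blocks and a further party $x$ has $\ell$ blocks. Write $F_j(t)$ for the share of $y_j$ in $f(\mathcal L(t))$ and $F_0(t)$ for the share of $x$. These values are well-defined by symmetry. They are positive by $\alpha$-AFS, because $\mathcal L(t)$ has $2\ell\le m$ candidates.

\medskip\noindent
\textbf{Claim 1: $f(\A^s,y_j)\ge F_j(s-e_j)>0$ for all $s\in\Lambda_1$ and $j\in[k]$.}

Let a block $b\in Y_j$ stop approving $y_j$. Then $y_1,\dots,y_k,x_b$ form a party system. For $b'\ne b$, we have $\pi(x_{b'})\le\frac{\ell-1}{\ell}+\frac1{2\ell+1}<1$. Furthermore,
\[
\pi(w_{r,c})=\frac{k}{2\ell+1}+\frac1\ell\Big(\frac{\ell-1}{\ell}+\frac1{2\ell+1}\Big)=1-\frac1{\ell^2(2\ell+1)}<1.
\]
By Lemma~\ref{lem:reduce}, $y_j$ receives $F_j(s-e_j)$ in this profile, and monotonicity gives the claim.

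\medskip\noindent
\textbf{Claim 2: $f(\A^s,x_b)=0$ for all $s\in\Lambda_1$ and $b\notin V$.}

Fix $j\in[k]$. The candidates $x_b$ with $b\in Y_j$ have equal shares, since permuting the blocks of $Y_j$ induces an automorphism. Consider the vector
\[
q=\frac1{\ell s_j}\sum_{b\in Y_j}\chi_{x_b}+\frac1{2\ell+1}\sum_{j'\in[k]}\chi_{y_{j'}}-\frac1{\ell s_j}\chi_{y_j}.
\]
It is non-negative, and it gives utility $\frac1\ell$ to the voters in the blocks of $V$ and $\frac1{2\ell+1}$ to all other voters. As $s_j>2\ell+1$, we have $|q|=1+\frac1{\ell(2\ell+1)}-\frac1{\ell s_j}>1$.

Let $q'$ assign $\frac1{2\ell+1}$ to each $w_{r,c}$ with $c\le2\ell$ and $\frac1{\ell(2\ell+1)}$ to each $w_{r,2\ell+1}$. These amounts sum to $\frac1\ell$ for each row $r$ and to $\frac1{2\ell+1}$ for each column $c$. So $|q'|=1$, and $q'$ yields the same utilities as $q$. Thus, $q$ is wasteful. All of $y_1,\dots,y_k$ are funded by Claim~1, so Lemma~\ref{lem:waste} implies the claim.

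\medskip\noindent
\textbf{Claim 3: $\sum_{t\in\Lambda_0}F_0(t)\le\frac3k|\Lambda_0|$.}

For $t'\in\Lambda_\ell$, let $E_j(t')$ be the share of the $j$-th party in the party-list profile with exactly $k$ parties of $t'_1,\dots,t'_k$ blocks. Fix $t\in\Lambda_0$ and $j\in[k]$. Starting from $\mathcal L(t)$, let all supporters of $y_j$ also approve $x$. This does not reduce the share of $x$. By efficiency, $y_j$ is no longer funded, so we can delete it. We obtain a party-list profile with $k$ parties, in which $x$ takes the place of $y_j$ and has $t_j+\ell$ blocks. Hence, $F_0(t)\le E_j(t+\ell e_j)$. For each $j$, the map $t\mapsto t+\ell e_j$ is an injection from $\Lambda_0$ to $\Lambda_\ell$. By \eqref{eq:count},
\[
k\sum_{t\in\Lambda_0}F_0(t)\le\sum_{t'\in\Lambda_\ell}\sum_{j\in[k]}E_j(t')=|\Lambda_\ell|\le3|\Lambda_0|.
\]

\medskip
We now combine the three claims. For each $j$, the map $t\mapsto t+e_j$ is an injection from $\Lambda_0$ to $\Lambda_1$. Claims~1 and~3 therefore give
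\[
\sum_{s\in\Lambda_1}\sum_{j\in[k]}f(\A^s,y_j)\ge\sum_{t\in\Lambda_0}\sum_{j\in[k]}F_j(t)\ge\Big(1-\frac3k\Big)|\Lambda_0|.
\]
By \eqref{eq:count}, there is $s\in\Lambda_1$ for which $y_1,\dots,y_k$ together receive at least $(1-\frac3k)(1-\frac1\ell)\ge1-\frac3\ell$.

By Claim~2, we can delete all but one of the candidates $x_b$ from $\A^s$ without changing the outcome. This leaves $k+1+3\ell=5\ell\le m$ candidates, and the voters in the blocks of $V$ are still cohesive. They only obtain utility from the candidates $w_{r,c}$, each of which is approved by a $\frac1\ell$ fraction of them. Their average utility is thus at most $3/\ell^2$, and $\alpha$-AFS requires
\[
\alpha\ge\frac{\ell^2}{3}\cdot\frac{\ell-1}{6\ell^2+2\ell-2}\ge\frac{\ell-2}{18}\ge\frac{m-14}{90}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:losers} needs exact efficiency. Suppose we split a share of $1-\epsilon$ equally among the most approved candidates and allocate the rest by the symmetrized \map of Remark~\ref{rem:independence}. This rule is symmetric, monotonic, and independent of losers. It satisfies $\frac2\epsilon$-AFS and achieves a $1-\epsilon$ fraction of the optimal utilitarian welfare.
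\end{remark}

\section{Approximately Monotonic Rules}\label{sec:approx}

We finally keep exact efficiency and relax monotonicity. For decomposable rules, we determine the resulting trade-off up to a constant factor. Recall that $\rho$-monotonicity bounds the loss caused by any number of new approvals, so the factor $\rho$ does not accumulate over voters.

\begin{theorem}\label{thm:approx}
The following statements hold for every $\epsilon>0$:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item There is a symmetric, decomposable, efficient, and $(1+\epsilon)$-monotonic rule that satisfies $(2+\frac1\epsilon)$-AFS and $(2+\frac1\epsilon)$-core.
\item If a symmetric, decomposable, efficient, and $(1+\epsilon)$-monotonic rule satisfies $\alpha$-AFS or $\alpha$-core, then $\alpha\ge\frac19(1+\frac1\epsilon)$.
\end{enumerate}
\end{theorem}

The construction rests on two facts about Nash welfare, which we prove in the appendix. The first bounds the monotonicity failures of \nash.

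\begin{lemma}\label{lem:nash}
\nash is $2$-monotonic.
\end{lemma}

The second provides a monotonic way to spend leftover money. Let $T(\A)$ be the set of candidates funded by some Nash-optimal distribution. Let $W_{-x}(\A)$ be the largest Nash welfare of a distribution that does not fund $x$, or $0$ if there is none. Set $\kappa(\A,x)=W_{-x}(\A)$ for $x\in T(\A)$ and $\kappa(\A,x)=\infty$ otherwise. Finally, let $R_i(\A)$ be the set of candidates in $A_i$ that minimize $\kappa(\A,\cdot)$. Informally, these are the approved candidates whose removal would cost the most welfare. Nash-optimal distributions give every voter a positive utility, so $R_i(\A)\subseteq T(\A)$.

\begin{lemma}\label{lem:rank}
If $\A\preceq_x\A'$ and $x\in R_i(\A)$, then $x\in R_i(\A')\subseteq R_i(\A)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For (1), let $\delta=\frac{\epsilon}{1+2\epsilon}$. Given a profile $\A$, let $p=\nash(\A)$ and
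\[
g(\A,x)=\max\{\nash(\bar\A,x)\colon\bar\A\preceq_x\A\}.
\]
By definition, $g(\A,x)$ does not decrease when $x$ gains approvals. By Lemma~\ref{lem:nash}, we have $p(x)\le g(\A,x)\le2p(x)$.

Our rule $f$ lets each voter $i$ spend a fraction $\delta\,g(\A,x)/u_i(p)$ of her budget on each $x\in A_i$. The remaining fraction $r_i(\A)$ lies in $[1-2\delta,1-\delta]$, and she splits it equally among $R_i(\A)$. This rule is symmetric and decomposable. The first-order conditions for $p$ give $\sum_{i\in N_x}1/u_i(p)=n$ whenever $p(x)>0$. Hence,
\begin{equation}\label{eq:rule}
f(\A,x)=\delta\,g(\A,x)+\frac1n\sum_{i\colon x\in R_i(\A)}\frac{r_i(\A)}{|R_i(\A)|}.
\end{equation}

Suppose that $x$ gains approvals. The first term of \eqref{eq:rule} does not decrease. By Lemma~\ref{lem:rank}, each summand of the second term remains present and its denominator does not increase. Its numerator decreases by a factor of at most $\frac{1-\delta}{1-2\delta}=1+\epsilon$. So $f$ is $(1+\epsilon)$-monotonic.

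Next, $f(\A)$ only funds candidates in $T(\A)$. By convexity, some Nash-optimal distribution funds all of $T(\A)$, and this distribution is efficient. By Lemma~\ref{lem:waste}, $f(\A)$ is not wasteful, so it is efficient too. Lastly, $f(\A)\ge\delta p$ and $p$ satisfies $1$-AFS and $1$-core. Thus, $f(\A)$ satisfies both conditions with the factor $\frac1\delta=2+\frac1\epsilon$.

For (2), let $\rho=1+\epsilon$ and take the profile of Theorem~\ref{thm:main} with $n=3k(k+2)(k+3)$. The proof of Claim~1 of that theorem now gives $p(y_j)\ge(3k+4)\beta/\rho$. Claim~2 only uses that these shares are positive, so \eqref{eq:utility} remains valid. It yields
\[
u_i(p)\le\frac{3}{k+3}\Big(3k+6-\frac{3k+4}{\rho}\Big)\cdot\frac{|S|}{n}\qquad\text{for all }i\in S.
\]
As $k\to\infty$, the coefficient of $|S|/n$ tends to $9(1-\frac1\rho)=\frac{9\epsilon}{1+\epsilon}$. Hence, both $\alpha$-AFS and $\alpha$-core require $\alpha\ge\frac{1+\epsilon}{9\epsilon}$.
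\end{proof}

\section{Conclusion}

Each of \nash, \fut, and \map lacks one of efficiency, monotonicity, and approximate fairness. We have shown that this is unavoidable for symmetric rules that are decomposable or independent of losers: efficiency and monotonicity then force a polynomial approximation ratio to AFS and the core. For symmetric, decomposable, and efficient rules, a constant ratio becomes possible once monotonicity is relaxed by a factor of $1+\epsilon$, and the best such ratio is $\Theta(1+1/\epsilon)$.

Three questions remain. Firstly, the best ratio in the setting of Theorem~\ref{thm:main} is only known to lie between $\Omega(n^{1/3})$ and $O(n)$. Secondly, we do not know whether the impossibility persists for symmetric rules that are neither decomposable nor independent of losers. Thirdly, our proofs rely on symmetry, so they do not cover rules that break ties by the names of voters or candidates. It would be interesting to remove this assumption, as \citet{BBPS21} did for strategyproofness.

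\appendix
\section{Omitted Proofs From Section~\ref{sec:approx}}

Both lemmas are trivial if $\A=\A'$. We thus assume that the set $D$ of voters who approve $x$ in $\A'$ but not in $\A$ is non-empty.

\begin{proof}[Proof of Lemma~\ref{lem:nash}]
Let $p=\nash(\A)$ and $p'=\nash(\A')$. Let $v_i>0$ be the utility of voter $i$ for $p$ in $\A$, and let $v_i'>0$ be her utility for $p'$ in $\A'$. The first-order condition for a Nash-optimal distribution $p$ states that $\sum_iu_i(q)/u_i(p)\le n$ for every distribution $q$. We apply it to $p$ with $q=p'$ in $\A$, and to $p'$ with $q=p$ in $\A'$. This gives
\[
\sum_{i\in N}\frac{v_i'}{v_i}-\sum_{i\in D}\frac{p'(x)}{v_i}\le n
\qquad\text{and}\qquad
\sum_{i\in N}\frac{v_i}{v_i'}+\sum_{i\in D}\frac{p(x)}{v_i'}\le n.
\]
Adding the two inequalities, we obtain
\[
\sum_{i\in N}\frac{(v_i'-v_i)^2}{v_iv_i'}\le\sum_{i\in D}\frac{p'(x)v_i'-p(x)v_i}{v_iv_i'}.
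\]
All terms on the left are non-negative. So some $i\in D$ satisfies $d^2\le p'(x)v_i'-p(x)v_i$, where $d=v_i'-v_i$. Equivalently,
\[
\big(p(x)-p'(x)\big)\,v_i\le d\,\big(p'(x)-d\big).
\]
If the right-hand side is not positive, then $p(x)\le p'(x)$. Otherwise, $0<d<p'(x)$. Since $i$ approves $x$ in $\A'$, we have $p'(x)-d\le v_i'-d=v_i$. Hence, $p(x)-p'(x)\le d<p'(x)$. In both cases, $p(x)\le2p'(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $W$ be the optimal Nash welfare in $\A$. Since $x\in T(\A)$, some distribution $p$ that funds $x$ attains it. In $\A'$, the voters in $D$ have a strictly larger utility for $p$, so the Nash welfare of $p$ exceeds $W$. On the other hand, $W_{-x}(\A')=W_{-x}(\A)\le W$. It follows that $x\in T(\A')$ and $\kappa(\A',x)=\kappa(\A,x)\le W$.

Voter $i$ approves $x$ in $\A$, so her ballot is the same in both profiles. Let $y\ne x$ be a candidate on this ballot. If $y\notin T(\A)$, then $p$ does not fund $y$, and
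\[
\kappa(\A',y)\ge W_{-y}(\A')>W\ge\kappa(\A',x).
\]
If $y\in T(\A)$, then
\[
\kappa(\A',y)\ge W_{-y}(\A')\ge W_{-y}(\A)=\kappa(\A,y)\ge\kappa(\A,x)=\kappa(\A',x).
\]
Hence, $x\in R_i(\A')$. Moreover, $y\in R_i(\A')$ is only possible in the second case with equality throughout, and then $y\in R_i(\A)$.
\end{proof}

\end{document}
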